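# The Sample Complexity of Max-Sliced Probability Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A max-sliced divergence compares two probability measures on $\mathbb R^d$ through the one-dimensional projection on which a given "base divergence" is largest. When projections are averaged, the sample complexity of the base carries over to every dimension. When they are maximized, sharp rates are available only for particular bases. In this paper, we determine the sample complexity of max-slicing on balls for every Hölder continuous base metric with a convex power, a class that includes Wasserstein distances and integral probability metrics. Up to a logarithmic factor and a factor two in the radius, it is the sum of the one-dimensional sample complexity and an explicit one-dimensional modulus of continuity, and no estimator does better. Without the Hölder assumption, we show that convergence is uniform in the dimension exactly when the base is weakly continuous. For integral probability metrics, we remove the logarithms in high dimension, prove lower bounds for testing, and treat nonlinear slices. We also show that such a metric keeps a polynomial one-dimensional rate under max-slicing if and only if it is dominated by the Wasserstein distance of order 1.

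## 1 Introduction

Many methods in generative modeling and two-sample testing compare distributions through their one-dimensional projections. Sliced divergences average a base divergence $\mathbf\Delta$ over random directions. In high dimension most directions carry little signal, which has motivated *max-sliced* divergences [2], where only the best direction is kept, and *generalized* versions [3, 4], where the slices are nonlinear.

Nadjahi et al. [1] proved that averaging has no statistical cost: for any base, the one-dimensional sample complexity remains valid in $\mathbb R^d$. They left the max-sliced and generalized cases as an open direction. Their proof exchanges an expectation with the integral over directions, and this is impossible once the direction depends on the data.

Existing results on max-slicing concern particular bases. The Wasserstein distances have been studied in depth [5–11]. In particular, Boedihardjo [10] obtained the dimension-free rate $n^{-1/2}$ for $\mathbf W_1$. The Kolmogorov distance is covered by Vapnik–Chervonenkis theory [12] and has rate $\sqrt{d/n}$. Chain rules for empirical processes [13, 14] handle bases defined by Lipschitz test functions. Recent comparison inequalities [15, 16] address discriminative power, again for Wasserstein bases. To our knowledge, no result identifies which property of a general base determines the cost of maximizing.

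We identify this property. Let $R(n)$ be the sample complexity of $\mathbf\Delta$, and $R(n,d)$ that of its max-sliced version on the unit ball of $\mathbb R^d$. Our main result (Theorem 2) is, informally,

$$R(n,d)\ \approx\ R(n)+\max_{1\le \ell\le \min(n,d)}\ \omega\Big(\frac{2}{\sqrt \ell},\sqrt{\frac \ell n}\Big).$$

Here $\omega(r,h)$ is the largest value of $\mathbf\Delta$ produced by reweighting a measure by a relative amount $h$ inside intervals of length $r$. The lower bound holds for all estimators. One consequence joins the two themes of [1]: max-slicing is consistent uniformly in $d$ if and only if weak convergence implies convergence under $\mathbf\Delta$ (Theorem 1).

We then refine the analysis for integral probability metrics (IPMs). The second term then depends only on distances between Dirac masses, and the formula holds without logarithms in high dimension (Theorem 3). Among IPMs with polynomial rates, the conclusion of [1] survives max-slicing only for those dominated by $\mathbf W_1$ (Corollary 1). We also give lower bounds for testing (Theorem 4) and a two-sided formula for nonlinear slices (Theorem 5).

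Finally, we work out several examples. For instance, the sliced Cramér distance converges at rate $n^{-1/2}$ in every dimension, whereas the optimal dimension-free rate of its max-sliced version is $n^{-1/4}$.

## 2 Preliminaries and Technical Background

**Notations.** $\mathcal P(\mathsf X)$ is the set of probability measures on $\mathsf X$, $B_\rho^d$ is the closed centered Euclidean ball of radius $\rho$, and $\theta_\sharp\mu$ is the law of $\langle\theta,X\rangle$ for $X\sim\mu$. The empirical measure of $n$ i.i.d. samples is $\hat\mu_n$. Throughout, $n\ge2$ and $k=\min(n,d)$. We write $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. The positive constants $c,C$ may change from line to line and depend only on their subscripts. We use $\chi^2(\beta|\alpha)=\int(\mathrm d\beta/\mathrm d\alpha-1)^2\mathrm d\alpha$ and the Hellinger distance $\mathbf H^2(\alpha,\beta)=\int(\sqrt{\mathrm d\alpha}-\sqrt{\mathrm d\beta})^2$.

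**Convex divergences.** We work with the following class.

**Definition 1.** Let $p\in[1,\infty)$. A pseudo-metric $\mathbf D$ on compactly supported probability measures is *$p$-convex* if $\mathbf D^p$ is jointly convex and, for each compact set $K$, $\mathbf D$ is bounded and weakly lower semicontinuous on $\mathcal P(K)^2$.

Such a metric satisfies Jensen's inequality $\mathbf D^p(\mathbb E\alpha,\mathbb E\beta)\le\mathbb E\,\mathbf D^p(\alpha,\beta)$ for random $\alpha,\beta\in\mathcal P(K)$. The Wasserstein distance $\mathbf W_p$ is $p$-convex and $\mathbf H$ is 2-convex. The same holds for their Gaussian-smoothed versions.

**Integral Probability Metrics.** An IPM on the line is $\mathbf\Delta(\alpha,\beta)=\sup_{f\in\mathsf F}|\int f\,\mathrm d(\alpha-\beta)|$. We take the functions in $\mathsf F$ to be continuous, with uniformly bounded oscillation on each compact interval. Then $\mathbf\Delta$ is 1-convex. Examples are $\mathbf W_1$, maximum mean discrepancies (MMD) with continuous kernels, and the Cramér distance of order $q$, which is the $L^q$ distance between distribution functions.

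**Sample complexity.** For a $p$-convex $\mathbf D$ on $\mathcal P(K)$, define

$$R=\sup_{\mu}\|\mathbf D(\hat\mu_n,\mu)\|_p,\qquad R^*=\inf_{\tilde\mu_n}\sup_\mu\|\mathbf D(\tilde\mu_n,\mu)\|_p,$$

where the infimum is over all estimators based on $n$ samples. The two-sample error $\sup_{\mu,\nu}\|\mathbf D(\hat\mu_n,\hat\nu_n)-\mathbf D(\mu,\nu)\|_p$ lies between $R$ and $2R$, by Jensen's inequality with $\mu=\nu$ and by the triangle inequality.

**Max-sliced Wasserstein distance.** We will use the following theorem of Boedihardjo [10]: for all $d$ and $\mu\in\mathcal P(B_\rho^d)$,

$$\mathbb E\sup_{\theta\in\mathbb S^{d-1}}\mathbf W_1(\theta_\sharp\hat\mu_n,\theta_\sharp\mu)\le C\rho/\sqrt n.\tag{1}$$

## 3 Max-Sliced Probability Divergences

This section states our general results. All proofs are in the appendix.

Fix a $p$-convex base divergence $\mathbf\Delta$ on the line. Its max-sliced version is

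$$\mathbf{M\Delta}(\mu,\nu)=\sup_{\theta\in\mathbb S^{d-1}}\mathbf\Delta(\theta_\sharp\mu,\theta_\sharp\nu),$$

which is again $p$-convex. We write $R_\rho(n)$ for the sample complexity of $\mathbf\Delta$ on $[-\rho,\rho]$, and $R_\rho(n,d)$, $R^*_\rho(n,d)$ for the two risks of $\mathbf{M\Delta}$ on $B_\rho^d$.

**Topological properties.** Whether a dimension-free rate exists is decided by the topology of the base.

**Theorem 1.** *The following statements are equivalent.*

1. *For every $\rho$, weak convergence in $\mathcal P([-\rho,\rho])$ implies convergence under $\mathbf\Delta$.*
2. *For every $\rho$, $\sup_dR_\rho(n,d)\to0$ as $n\to\infty$.*
3. *For every $\rho$, $\sup_dR^*_\rho(n,d)\to0$ as $n\to\infty$.*

**Statistical properties.** We first observe that the empirical measure is always minimax optimal.

**Proposition 1.** *For every $p$-convex pseudo-metric, $R^*\le R\le16p\,R^*$.*

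To compute these risks, we introduce two one-dimensional moduli.

**Definition 2.** A pair $(\alpha,\beta)$ in $\mathcal P([-\rho,\rho])$ is an *$(r,h)$-perturbation* if there are finite mixtures $\alpha=\sum_i\lambda_i\alpha_i$ and $\beta=\sum_i\lambda_i\beta_i$ of finitely supported probability measures such that

$$\operatorname{diam}(\operatorname{supp}\alpha_i)\le r,\qquad\beta_i\le2\alpha_i,\qquad\sum_i\lambda_i\chi^2(\beta_i|\alpha_i)\le h^2.$$

Let $\omega_\rho(r,h)$ be the supremum of $\mathbf\Delta(\alpha,\beta)$ over these pairs, and set

$$\Omega_\rho(n,d)=\max_{\ell\in\{1,\dots,k\}}\omega_\rho\big(2\rho/\sqrt\ell,\sqrt{\ell/n}\big),\qquad \kappa_\rho(r)=\sup_{s,t\in[-\rho,\rho],\ |s-t|\le r}\mathbf\Delta(\delta_s,\delta_t).$$

The intuition is that a unit vector can encode $\ell$ binary choices, each moving a projected point by about $\rho/\sqrt\ell$. Making these choices after seeing $n$ samples creates a bias of relative size $\sqrt{\ell/n}$. Our main theorem shows that this effect accounts for the whole cost of max-slicing.

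**Theorem 2.** *For all $n,d,\rho$ and $\eta\in(0,1)$,*

$$R^*_{2\rho}(n,d)\ge c_p\big\{R_\rho(n)+\Omega_\rho(n,d)\big\},\tag{2}$$

$$R_\rho(n,d)\le C_p\Big\{R_\rho(n)+\big[\log^{3/2}n+\log^{1/2}(1/\eta)\big]\Omega_\rho(n,d)+\kappa_\rho(\eta\rho)\Big\}.\tag{3}$$

*If $d\ge n$, then $R_\rho(n,d)\le C_p\log^{3/2}(n)\,\Omega_\rho(n,d)$. If $\kappa_\rho(r)=O(r^\gamma)$ for some $\gamma>0$, then for all $n,d$,*

$$R_\rho(n,d)\le C_{\mathbf\Delta,p,\rho}\big\{R_\rho(n)+\log^{3/2}(n)\,\Omega_\rho(n,d)\big\}.\tag{4}$$

The main difficulty is that $\mathbf\Delta(\alpha,\beta)$ need not be a function of $\alpha-\beta$, so there is no fixed class of test functions to chain over. We use Talagrand's convex distance inequality [18] to split the fluctuation in any direction into a typical one-dimensional fluctuation and a small remainder. We then decompose the remainder along partitions of the data. Multiscale partitions are familiar from the study of $\mathbf W_p$ (see [17]). Ours depend on the direction, but only through coarse approximations of it. The lower bound uses Assouad's method [19].

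Neither correction in (3) can simply be dropped.

**Proposition 2.**

1. *There is a 2-convex base with $\kappa_1(r)\le r$ and $R_1(n)+\Omega_1(n,n)\le C/\sqrt n$, for which $R_1(n,n)\ge c\sqrt{\log(n)/n}$ for large $n$.*
2. *For every $n$, there is an IPM with $R_1(n)+\Omega_1(n,2)\le C/\sqrt n$ and $R_1(n,2)\ge1/16$.*

We now turn to IPMs, for which the formula is simpler and the bounds are sharper. Set

$$\Theta_\rho(n,d)=\sqrt{k/n}\ \kappa_\rho(\rho/\sqrt k).$$

**Theorem 3.** *Let $\mathbf\Delta$ be an IPM. Then $\Theta_\rho/2\le\Omega_\rho\le4\Theta_\rho$, so that $R^*_{2\rho}(n,d)\ge c\{R_\rho(n)+\Theta_\rho(n,d)\}$. Conversely:*

1. *For every $d$, $R_\rho(n,d)\le C\kappa_\rho(\rho/\sqrt n)$. This matches the lower bound when $d\ge n$.*
2. *Suppose that $\kappa_\rho(\lambda r)\le A\lambda^\gamma\kappa_\rho(r)$ for all $\lambda\le1$ and $r\le\rho$, with $\gamma>0$. If $d\ge(\log n)^{1/\gamma}$, then*
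$$R_\rho(n,d)\le C_{A,\gamma}\{R_\rho(n)+\Theta_\rho(n,d)\}.$$

This identifies the IPMs with polynomial rates for which maximizing costs no more than averaging.

**Corollary 1.** *Let $\mathbf\Delta$ be an IPM such that, for some $a>0$, $R_\rho(n)=O(n^{-a})$ for every $\rho$. Then $\sup_dR_\rho(n,d)=O(R_\rho(n))$ for every $\rho$ if and only if, on every compact interval, $\mathbf\Delta$ is bounded by a multiple of $\mathbf W_1$.*

One might hope to avoid the loss by estimating only the number $\mathbf{M\Delta}(\mu,\nu)$, for example with a bias correction. The next result rules this out whenever second differences are comparable to first differences. Define

$$\kappa^{(2)}_\rho(r)=\sup_{|z|\le\rho,\ 0\le s\le r}\mathbf\Delta\big(\delta_z,\tfrac12\delta_{z-s}+\tfrac12\delta_{z+s}\big).$$

**Theorem 4.** *Let $\mathbf\Delta$ be an IPM, $d\ge2$, and $\zeta=\frac16\sqrt{k/n}\,\kappa_\rho^{(2)}(\rho/\sqrt k)$. There is $\nu\in\mathcal P(B^d_{2\rho})$ with the following property. Given $n$ samples from $\mu\in\mathcal P(B^d_{2\rho})$, every test of $\mu=\nu$ against $\mathbf{M\Delta}(\mu,\nu)\ge\zeta$ has type I and worst-case type II errors summing to at least $2/3$. Hence every estimator of $\mathbf{M\Delta}(\mu,\nu)$ has worst-case mean absolute error at least $\zeta/6$.*

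**Generalized slices.** Let $\mathsf G$ be a class of measurable functions from a space $\mathsf X$ to $[-1,1]$. Write $R(n,\mathsf G)$ and $R^*(n,\mathsf G)$ for the risks of $\sup_{g\in\mathsf G}\mathbf\Delta(g_\sharp\mu,g_\sharp\nu)$ on $\mathcal P(\mathsf X)$. We assume that the suprema are measurable.

The fat-shattering dimension $v(r)$ is the supremum of the integers $m$ for which there are points $x_1,\dots,x_m$ and levels $t_1,\dots,t_m$ with the following property: for each $\sigma\in\{\pm1\}^m$, some $g\in\mathsf G$ satisfies $\sigma_i(g(x_i)-t_i)\ge r$ for all $i$. Set

$$\Theta(n,\mathsf G)=\sup_{0<r\le1}\kappa_1(r)\sqrt{\min(v(r),n)/n}.$$

**Theorem 5.** *Let $\mathbf\Delta$ be a translation-invariant IPM with $\kappa_1(r)=O(r^\gamma)$ for some $\gamma>0$. Suppose that $\mathsf G$ is convex and symmetric, and contains a function onto $[-1,1]$. Then*

$$c\{R_1(n)+\Theta(n,\mathsf G)\}\le R^*(n,\mathsf G)\le R(n,\mathsf G)\le C_{\mathbf\Delta}\log^2(n)\{R_1(n)+\Theta(n,\mathsf G)\}.$$

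## 4 Applications

We now specialize to the unit ball and to concrete bases. For $\mathbf W_p$, one has $\omega_1(r,h)\asymp rh^{1/p}$ for $r\le2$ and $h\le1$. Thus $\Omega_1(n,d)\asymp n^{-1/(2p)}$ for every $d$, in agreement with [10]. The following examples show that this independence of the dimension does not extend to other common bases.

**Corollary 2.** *The following rates hold, with constants depending only on $q$ or $s$.*

| Base divergence | $R_1(n)$ | $R_1(n,d)\asymp R_1^*(n,d)$ | Range |
|---|---|---|---|
| Cramér of order $q\in[1,\infty)$ | $n^{-1/2}$ | $k^{(1-1/q)/2}\,n^{-1/2}$ | $d\ge\log^qn$ |
| MMD with kernel $e^{-\lvert x-y\rvert}$ | $n^{-1/2}$ | $k^{1/4}\,n^{-1/2}$ | $d\ge\log^2n$ |
| IPM of $s$-Hölder functions, $0<s<1/2$ | $n^{-s}$ | $n^{-s}+k^{(1-s)/2}\,n^{-1/2}$ | $d\ge\log^{1/s}n$ |

*In the first two rows, if also $d\ge2$, the same rate is minimax for estimating $\mathbf{M\Delta}(\mu,\nu)$.*

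The last row has three regimes. Max-slicing costs nothing until $d\asymp n^{(1-2s)/(1-s)}$. The error then grows with $d$, and it saturates at $n^{-s/2}$ when $d\asymp n$.

Our next example is not an IPM. It measures the stochastic error of kernel density estimates of all projections simultaneously, as needed in projection pursuit.

**Corollary 3.** *Let $\mathbf\Delta(\alpha,\beta)=\mathbf H(\alpha*\mathcal N(0,\tau^2),\beta*\mathcal N(0,\tau^2))$, with $p=2$. If $n^{-1/2}\le\tau\le1$ and $d\ge1/\tau$, then*

$$c\sqrt{\min(d,\tau^{-2})/n}\le R_1^*(n,d)\le R_1(n,d)\le C\log^{3/2}(n)\sqrt{\min(d,\tau^{-2})/n}.$$

## 5 Conclusion

We reduced the sample complexity of max-slicing to two one-dimensional quantities: the sample complexity of the base, and its sensitivity to local reweighting. This answers the statistical part of the question in [1] for Hölder continuous convex metrics with linear slices, and for translation-invariant Hölder continuous IPMs with convex classes of nonlinear slices.

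Our bounds are worst-case and assume bounded slices. They do not cover non-metric bases such as Sinkhorn divergences, and (3) is uninformative for discontinuous bases such as the Kolmogorov distance. The optimal power of the logarithm in (4) lies between $1/2$ and $3/2$ and remains open.

## A Postponed proofs for Section 3

By rescaling $\mathbf\Delta$, we may take $\rho=1$, and we then omit the subscript. Unless stated otherwise, $\sigma$ is uniform on $\{\pm1\}^n$.

### A.1 Auxiliary results

We use the following published results.

- **(T1) Convex distance inequality [18].** If $A\subset\mathbb R^n$ is convex and $\mathbb P(\sigma\in A)\ge1/2$, then $\mathbb P(\operatorname{dist}(\sigma,A)>u)\le2e^{-u^2/16}$. In particular, a convex 1-Lipschitz function of $\sigma$ exceeds its median by more than $u$ with at most this probability.
- **(T2) Dual Sudakov inequality [20, Section 3.3].** For $x_1,\dots,x_{2n}\in B_1^d$, the sphere has an $\varepsilon$-net for the seminorm $\max_i|\langle\cdot,x_i\rangle|$ of cardinality at most $\exp(C\varepsilon^{-2}\log n)$.
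- **(T3) Assouad's lemma [19, Theorem 2.12].** Consider laws indexed by $\{\pm1\}^m$, with neighbors within $1/2$ in total variation. Every estimator of the index has worst-case expected Hamming error at least $m/4$.
- **(T4) Covering numbers [21].** Let a $[-1,1]$-valued class satisfy $v(1)\ge1$. For $\varepsilon\le1$, its restriction to any $2n$ points has a sup-norm $\varepsilon$-net of log-cardinality at most $C\min(v(c\varepsilon),n)\log^2(n/\varepsilon)$, where $c\le1$.

We also use Dudley's entropy integral, the bounded differences inequality, and the bound $O(\varepsilon^{-1/s})$ on the sup-norm entropy of an $s$-Hölder ball on an interval [22]. For $s\in(0,1]\setminus\{1/2\}$, the entropy bound and Dudley's integral give the standard rate

$$R_\rho(n)=O(n^{-\min(s,1/2)})\quad\text{for the IPM of $s$-Hölder functions}.\tag{S1}$$

**Lemma S1.** *Let $\mathbf D$ and $\mathbf\Delta$ be $p$-convex.*

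1. *For $s\in[0,1]$, $\mathbf D(\alpha,(1-s)\alpha+s\beta)\ge(s/p)\,\mathbf D(\alpha,\beta)$.*
2. *For $\lambda\ge1$, $\omega(r,\lambda h)\le p\lambda\,\omega(r,h)$ and $\kappa(\lambda r)\le\lceil\lambda\rceil\kappa(r)$.*
3. *For $h\le1$, $h\kappa(r)/(2p)\le\omega(r,h)\le h^{1/p}\kappa(r)$.*

*Proof.* (1) Put $\beta_s=(1-s)\alpha+s\beta$. Convexity gives
$$\mathbf D(\beta_s,\beta)\le(1-s)^{1/p}\mathbf D(\alpha,\beta)\le(1-s/p)\mathbf D(\alpha,\beta),$$
and the triangle inequality concludes.

(2) If $(\alpha,\beta)$ is an $(r,\lambda h)$-perturbation, then $(\alpha,\beta_{1/\lambda})$ is an $(r,h)$-perturbation, and part 1 applies. The bound on $\kappa$ follows by subdividing an interval.

(3) Let $|s-t|\le r$ and $\alpha=(\delta_s+\delta_t)/2$. Both $(\alpha,\delta_s)$ and $(\alpha,\delta_t)$ are $(r,1)$-perturbations, so $\kappa(r)\le2\omega(r,1)$. The lower bound then follows from part 2.

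For the upper bound, couple each $\alpha_i$ and $\beta_i$ maximally. This gives a coupling $(U,V)$ of $\alpha,\beta$ with $|U-V|\le r$ and $\mathbb P(U\ne V)\le\sum_i\lambda_i\chi^2(\beta_i|\alpha_i)^{1/2}\le h$. Hence $\mathbf\Delta^p(\alpha,\beta)\le\mathbb E\,\mathbf\Delta^p(\delta_U,\delta_V)\le h\kappa(r)^p$. ∎

### A.2 Proof of Proposition 1

Let $\mathcal W=\{w\in[-1,1]^{2n}:\sum_iw_i=0\}$. For $\tau\in\mathbb R^n$, write $\bar\tau=(\tau,-\tau)\in\mathbb R^{2n}$. For $x\in K^{2n}$ and $w\in\mathcal W$, set

$$m_x^w=\frac1{2n}\sum_{i=1}^{2n}(1+w_i)\delta_{x_i},\qquad S=\sup_{x\in K^{2n}}\|\mathbf D(m_x^{\bar\sigma},m_x^0)\|_p.$$

Proposition 1 follows from the next lemma.

**Lemma S2.** *$R\le2S$ and $S\le8p\,R^*$.*

*Proof.* Let $\hat\mu_n'$ be an independent copy of $\hat\mu_n$. Jensen's inequality gives $\|\mathbf D(\hat\mu_n,\mu)\|_p\le\|\mathbf D(\hat\mu_n,\hat\mu_n')\|_p$. For $X\sim\mu^{\otimes2n}$, the pair $(m_X^{\bar\sigma},m_X^{-\bar\sigma})$ has the law of $(\hat\mu_n,\hat\mu'_n)$. The triangle inequality through $m_X^0$ yields $R\le2S$.

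Now fix $x$ and an estimator with worst-case risk $b$. Draw independent uniform indices $I_1,\dots,I_n\in\{1,\dots,n\}$. Set $Y_j=x_{I_j}$ if $\sigma_{I_j}=1$, and $Y_j=x_{n+I_j}$ otherwise. Given $\sigma$, this is an i.i.d. sample from $m_x^{\bar\sigma}$.

Let $\sigma'$ agree with $\sigma$ on the drawn indices and consist of fresh signs elsewhere. Then $(\sigma',Y)$ and $(\sigma,Y)$ have the same law, so $\|\mathbf D(m_x^{\bar\sigma},m_x^{\bar\sigma'})\|_p\le2b$. Each index is missed with probability $q=(1-1/n)^n\ge1/4$, so

$$\mathbb E[m_x^{\bar\sigma'}\mid\sigma]=(1-q)m_x^{\bar\sigma}+q\,m_x^0.$$

Jensen's inequality and Lemma S1(1) give $(q/p)\|\mathbf D(m_x^{\bar\sigma},m_x^0)\|_p\le2b$. ∎

This proof also applies to a bounded IPM on any measurable space. We write $S(n)$, $S(n,d)$ and $S(n,\mathsf G)$ for the values of $S$ associated with the base, max-sliced and generalized divergences.

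### A.3 Proof of Theorem 2

**Lower bound.** Placing the points on a coordinate axis shows that $S_2(n,d)\ge S(n)$. By Lemma S2, $R_2^*(n,d)\ge R(n)/(16p)$.

Next, fix $\ell\le k$ and a $(2/\sqrt\ell,h)$-perturbation $(\alpha,\beta)$ with $h=\frac14\sqrt{\ell/n}$. Let $m=\max(\ell-1,1)\ge\ell/2$. For $\sigma\in\{\pm1\}^m$, draw $i$ with law $(\lambda_i)$ and, independently, $j$ uniform on $\{1,\dots,m\}$. Then draw

$$(U,V)\sim\beta_i\otimes\alpha_i\ \text{ if }\sigma_j=1,\qquad(U,V)\sim\alpha_i\otimes\beta_i\ \text{ if }\sigma_j=-1.$$

If $\ell\ge2$, let $\mu_\sigma$ be the law of

$$X=\sqrt2\,\Big(\frac{U+V}2,\ \sqrt m\,\frac{U-V}2\,e_j\Big)\in\mathbb R^{m+1}\subset\mathbb R^d.$$

Since $|U-V|\le2/\sqrt\ell$, we have $|X|\le2$. For the unit vector $\theta_\sigma=(1,\sigma/\sqrt m)/\sqrt2$, the projection $\langle\theta_\sigma,X\rangle$ equals $U$ if $\sigma_j=1$, and $V$ otherwise.

Suppose that $\sigma'$ differs from $\sigma$ in a fraction $s$ of its coordinates. The projections of $\mu_\sigma$ and $\mu_{\sigma'}$ on $\theta_\sigma$ are then $\beta$ and $(1-s)\beta+s\alpha$. By Lemma S1(1),

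$$\mathbf{M\Delta}(\mu_\sigma,\mu_{\sigma'})\ge(s/p)\,\mathbf\Delta(\alpha,\beta).\tag{S2}$$

If $\ell=1$, take $X=Ue_1$, and (S2) still holds.

Recall that $\mathbf H^2\le\chi^2$, that $\mathbf H^2$ is subadditive on products, and that total variation is at most $\mathbf H$. For neighboring $\sigma,\sigma'$, the laws of $(i,j,U,V)$ have squared Hellinger distance at most $2h^2/m$. For $n$ samples, this is at most $2nh^2/m\le1/4$. Thus (T3) applies to the laws $\mu_\sigma^{\otimes n}$.

Replacing an estimator by the nearest $\mu_\sigma$ at most doubles its error. Therefore (T3) and (S2) give $R_2^*(n,d)\ge\mathbf\Delta(\alpha,\beta)/(8p)$. Taking suprema and using Lemma S1(2), we obtain $R_2^*(n,d)\ge\Omega(n,d)/(32p^2)$. This proves (2).

**Upper bound.** Fix $x_1,\dots,x_{2n}\in B_1^d$. For $w\in\mathcal W$, put

$$D_\theta(w)=\mathbf\Delta(\theta_\sharp m_x^0,\theta_\sharp m_x^w).$$

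By Lemma S2, it suffices to bound $\|\sup_\theta D_\theta(\bar\sigma)\|_p$. We equip $\mathbb R^{2n}$ with the norm $\|w\|^2=\frac1{2n}\sum_iw_i^2$, so that $\|\bar\tau\|=|\tau|/\sqrt n$.

Suppose that $w=\sum_jt_jw_j$, with $w,w_j\in\mathcal W$, $t_j\ge0$ and $t=\sum_jt_j\ge1$. Lemma S1(1) and the convexity of $D_\theta^p$ give

$$D_\theta(w)\le pt\,D_\theta(w/t)\le pt\max_jD_\theta(w_j).\tag{S3}$$

*Step 1: partitions.* Let $J=\lfloor\log_4k\rfloor$. For $1\le j\le J$, take a net from (T2) with accuracy $2^{-j}/8$, and let $\theta^{(j)}$ be a nearest net point to $\theta$. Label each index $i$ by the interval $I_j(i)$ of the form $[a2^{-j},(a+1)2^{-j})$, $a\in\mathbb Z$, that contains $\langle\theta^{(j)},x_i\rangle$.

Let $\Pi_j(\theta)$ be the partition of $\{1,\dots,2n\}$ according to the labels $(I_1,\dots,I_j)$, and let $\Pi_0$ be trivial. These partitions are nested and have three properties.

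(a) On each cell of $\Pi_j(\theta)$, the values $\langle\theta,x_i\rangle$ lie in an interval of length $2\cdot2^{-j}$.

(b) As $\theta$ varies, there are at most $\exp(C4^j\log n)$ partitions $\Pi_j(\theta)$, since each is determined by $\theta^{(1)},\dots,\theta^{(j)}$.

(c) Each $\Pi_j(\theta)$ has at most $2\cdot4^j$ cells. Indeed, $I_j$ takes at most $2^{j+1}+1$ values. For $2\le l\le j$, the label $I_l(i)$ confines $\langle\theta^{(l-1)},x_i\rangle$ to an interval of length $\frac74\,2^{-l}$, which leaves at most two choices for $I_{l-1}(i)$.

*Step 2: coarse fluctuations.* Let $P_j^\theta$ be the orthogonal projection of $\mathbb R^{2n}$ that averages over the cells of $\Pi_j(\theta)$. Define the seminorm

$$\Psi(\tau)=\max_{1\le j\le J}\ \max_\theta\ 2^{-j}\sqrt n\,\|P_j^\theta\bar\tau\|,$$

with $\Psi=0$ if $J=0$.

The function $\tau\mapsto\sqrt n\|P_j^\theta\bar\tau\|$ is convex and 1-Lipschitz. The covariance matrix of $\bar\sigma$ has operator norm 2, so (c) gives $n\,\mathbb E\|P_j^\theta\bar\sigma\|^2\le2\cdot4^j$. The median of this function is therefore at most $3\cdot2^j$. By (T1) and (b),

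$$\mathbb P(\Psi(\sigma)>3+u)\le\sum_{j=1}^J2\exp\big(4^j(C\log n-u^2/16)\big).$$

It follows that $\|\Psi(\sigma)\|_p\le C_p\sqrt{\log n}$.

*Step 3: a deterministic inequality.* We claim that for every $\theta$, every $\sigma$ and every $\tau\in[-1,1]^n$,

$$D_\theta(\bar\sigma)\le3p\,D_\theta(\bar\tau)+3p^2\Big[2(J+1)+J\big(\Psi(\sigma)+\Psi(\tau)\big)+\frac{|\sigma-\tau|}{\sqrt k}\Big]\Omega(n,d).\tag{S4}$$

Let $y=(\bar\sigma-\bar\tau)/2\in\mathcal W$. Since $P_0^\theta y=0$, we have $y=\sum_{j=0}^Jy_j$, where

$$y_j=(P^\theta_{j+1}-P^\theta_j)y\quad(j<J),\qquad y_J=y-P^\theta_Jy.$$

Each $y_j$ has entries in $[-2,2]$ and sums to zero on each cell of $\Pi_j(\theta)$. Put $t_j=2+2^{-j}\sqrt n\|y_j\|$ and $w_j=y_j/t_j$. Then $w_j\in\mathcal W$ and $\|w_j\|\le2^j/\sqrt n$.

Decompose $m_x^0$ and $m_x^{w_j}$ according to the cells of $\Pi_j(\theta)$. Both measures give the same weight to each cell, and taking images cannot increase $\chi^2$. By (a), their projections on $\theta$ form a $(2\cdot2^{-j},2^j/\sqrt n)$-perturbation. Taking $\ell=4^j$ in Definition 2 gives $D_\theta(w_j)\le\Omega(n,d)$.

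For $j<J$, we have $\|y_j\|\le\|P^\theta_{j+1}y\|$, so $t_j\le2+\Psi(\sigma)+\Psi(\tau)$. Also $\|y_J\|\le\|y\|$ and $2^{J+1}>\sqrt k$, so $t_J\le2+|\sigma-\tau|/\sqrt k$. Applying (S3) to $y=\sum_jt_jw_j$, and then to $\bar\sigma=\bar\tau+2y$, proves (S4).

If $d\ge n$, take $\tau=0$. Then $D_\theta(0)=0$ and $|\sigma|/\sqrt k=1$, so Step 2 gives the bound stated for this case.

*Step 4: choice of $\tau$ when $d<n$.* Let $\mathcal N$ be a Euclidean $\eta$-net of the sphere with $|\mathcal N|\le(3/\eta)^d$. For $\theta\in\mathcal N$, consider

$$A_\theta=\big\{\tau\in[-1,1]^n:\ D_\theta(\bar\tau)\le4S(n),\ \ \Psi(\tau)\le4\,\mathbb E\Psi(\sigma)\big\}.$$

This set is closed and convex. Since the points $\langle\theta,x_i\rangle$ lie in $[-1,1]$, we have $\mathbb ED_\theta(\bar\sigma)\le S(n)$. Markov's inequality then gives $\mathbb P(\sigma\in A_\theta)\ge1/2$. By (T1) and a union bound,

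$$\Big\|\max_{\theta\in\mathcal N}\operatorname{dist}(\sigma,A_\theta)\Big\|_p\le C_p\sqrt{d\log(3/\eta)}.$$

For each $\theta\in\mathcal N$, apply (S4) with $\tau$ the point of $A_\theta$ nearest to $\sigma$. Since $k=d$, we obtain

$$\Big\|\max_{\theta\in\mathcal N}D_\theta(\bar\sigma)\Big\|_p\le C_p\Big\{S(n)+\big[\log^{3/2}n+\log^{1/2}(1/\eta)\big]\Omega(n,d)\Big\}.$$

If $|\theta-\theta'|\le\eta$, joint convexity gives $\mathbf\Delta(\theta_\sharp m_x^w,\theta'_\sharp m_x^w)\le\kappa(\eta)$ for every $w\in\mathcal W$. Passing from $\mathcal N$ to the sphere thus costs at most $2\kappa(\eta)$. Finally, $S(n)\le8pR(n)$, which proves (3).

To obtain (4), take $\eta=n^{-1/(2\gamma)}$. Then $\kappa(\eta)=O(n^{-1/2})$, whereas $\Omega(n,d)\ge\kappa(2)/(2p\sqrt n)$ by Lemma S1(3). If $\kappa(2)=0$, then $\mathbf\Delta$ vanishes on $\mathcal P([-1,1])$ and there is nothing to prove. ∎

### A.4 Proof of Theorem 1

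We show that each statement is equivalent to the condition

$$\lim_{r\to0}\kappa_\rho(r)=0\quad\text{for every }\rho.\tag{S5}$$

Statement 1 implies (S5), by uniform continuity of $t\mapsto\delta_t$ on $[-\rho,\rho]$. Statement 2 implies statement 3. Statement 3 implies (S5), because (2) and Lemma S1(3) give $R_{2\rho}^*(n,n)\ge c_p\kappa_\rho(2\rho/\sqrt n)$.

Conversely, apply Jensen's and Markov's inequalities to an optimal coupling for $\mathbf W_1$. For $\alpha,\beta\in\mathcal P([-\rho,\rho])$ and $r>0$, this yields

$$\mathbf\Delta^p(\alpha,\beta)\le\kappa_\rho(r)^p+\kappa_\rho(2\rho)^p\,\mathbf W_1(\alpha,\beta)/r.$$

Under (S5), this gives statement 1. Together with (1), it also gives statement 2. ∎

### A.5 Proof of Proposition 2

(1) Let $M(\alpha)=\int t^2\mathrm d\alpha$ and $\mathbf\Delta(\alpha,\beta)=|\sqrt{M(\alpha)}-\sqrt{M(\beta)}|$. This pseudo-metric is 2-convex, and $\kappa(r)\le r$. When $M(\alpha)>0$, it is at most $|M(\alpha)-M(\beta)|/\sqrt{M(\alpha)}$. Since $\operatorname{Var}_\alpha(t^2)\le M(\alpha)$ on $[-1,1]$, we get $R(n)\le n^{-1/2}$.

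If the support of $\alpha_i$ has diameter at most $r$, then

$$\operatorname{Var}_{\alpha_i}(t^2)=\tfrac12\iint(s-t)^2(s+t)^2\,\mathrm d\alpha_i(s)\,\mathrm d\alpha_i(t)\le2r^2M(\alpha_i).$$

By the Cauchy–Schwarz inequality, an $(r,h)$-perturbation satisfies $|M(\alpha)-M(\beta)|\le rh\sqrt{2M(\alpha)}$. Hence $\omega(r,h)\le\sqrt2\,rh$ and $\Omega(n,n)\le C/\sqrt n$.

Now let $\mu$ be uniform on $m=\lceil2n/\log n\rceil$ basis vectors. Since $n\sim\frac12m\log m$, the coupon collector theorem shows that the sample misses some $e_j$ with probability tending to one. The direction $e_j$ then gives $\mathbf{M\Delta}(\hat\mu_n,\mu)\ge m^{-1/2}$.

(2) Let $\mathsf F=\{t\mapsto\cos(Lt)\}$. For every $L$, we have $R(n)\le n^{-1/2}$ and, by Lemma S1(3), $\Omega(n,2)\le2\sqrt{2/n}$.

Take $x_i=a_ie_1$, with $a_1,\dots,a_{2n}\in(0,1)$ rationally independent. By Kronecker's theorem, for each $\sigma$ there is $t_\sigma$ such that $\bar\sigma_i\cos(t_\sigma a_i)\ge1/2$ for all $i$. Choose $L>\max_\sigma|t_\sigma|$. The directions with first coordinate $t_\sigma/L$ give $S(n,2)\ge1/2$, and Lemma S2 concludes. ∎

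### A.6 Proof of Theorem 3

By Lemma S1 with $p=1$, we have $h\kappa(r)/2\le\omega(r,h)\le h\kappa(r)$ for $h\le1$, and $\sqrt\ell\,\kappa(2/\sqrt\ell)\le4\sqrt k\,\kappa(1/\sqrt k)$ for $\ell\le k$. This proves the comparison of $\Omega$ and $\Theta$.

For a set $Y\subset\mathbb R^{2n}$, write $Z(Y)=\sup_{y\in Y}|\frac1{2n}\sum_i\bar\sigma_iy_i|$. If $Y_1,\dots,Y_N\subset[-b,b]^{2n}$, the bounded differences inequality gives

$$\mathbb E\max_lZ(Y_l)\le\max_l\mathbb EZ(Y_l)+b\sqrt{2\log(N)/n}.\tag{S6}$$

Fix $x_1,\dots,x_{2n}\in B_1^d$. For a class $\mathsf H$ of functions on $[-1,1]$, let

$$E(\mathsf H)=\mathbb EZ\big(\{(f(\langle\theta,x_i\rangle))_i:\ f\in\mathsf H,\ \theta\in\mathbb S^{d-1}\}\big).$$

By Lemma S2, it suffices to bound $E(\mathsf F)$.

Let $\operatorname{clip}$ be the projection onto $[-1,1]$, and define

$$f_r(t)=\frac1{2r}\int_{-r}^rf(\operatorname{clip}(t+u))\,\mathrm du.$$

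For $f\in\mathsf F$, we have $\|f-f_r\|_\infty\le\kappa(r)$, and $f_r$ is Lipschitz with constant $\kappa(2r)/(2r)\le\kappa(r)/r$. By (1) and Lemma S2,

$$E(\{f_r:f\in\mathsf F\})\le C\kappa(r)/(r\sqrt n).\tag{S7}$$

Taking $r=n^{-1/2}$ proves part 1.

For part 2, we may assume $d<n$. Let $r_j=2^{-j}/\sqrt d$, and let $J\ge0$ be the first index with $r_J\le1/d$. We decompose

$$f=f_{r_0}+\sum_{j<J}(f_{r_{j+1}}-f_{r_j})+(f-f_{r_J}).$$

By (S7), the first term contributes at most $C\Theta(n,d)$.

*Intermediate scales.* The $j$-th term of the sum belongs to $3\kappa(r_j)\mathsf H_j$, where $\mathsf H_j$ is the class of $(1/r_j)$-Lipschitz functions bounded by 1. Since $r_j>1/d$, the sup-norm entropy of $\mathsf H_j$ at scale $u\le1$ is at most $Cd/u$.

For the normalized norm on $\mathbb R^{2n}$, the vectors $(\langle\theta,x_i\rangle)_i$ lie in an ellipsoid with semi-axes $a_1,\dots,a_d\ge0$ satisfying $\sum_la_l^2\le1$. Its $\varepsilon/2$-neighborhood lies in the ellipsoid with semi-axes $(2a_l^2+\varepsilon^2/2)^{1/2}$. Comparing volumes and using the arithmetic–geometric mean inequality, we find an $\varepsilon$-net of size at most $(2+8/(d\varepsilon^2))^{d/2}$.

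Take $\varepsilon=ur_j$. The composite class then has entropy at most $Cd(j+1/u)$ at scale $2u$. Dudley's integral gives $E(\mathsf H_j)\le C\sqrt{d(j+1)/n}$. The intermediate scales therefore contribute at most

$$C\sum_{j\ge0}A2^{-\gamma j}\sqrt{j+1}\ \Theta(n,d)\le C_{A,\gamma}\Theta(n,d).$$

*Fine scales.* The functions $f-f_{r_J}$ are bounded by $\kappa(1/d)$ and have modulus of continuity at most $2\kappa$. For a fixed direction, their expected supremum is at most $2S(n)$, because $f_{r_J}$ is an average of $f$ over shifted and clipped configurations.

Apply (S6) to a Euclidean net of the sphere with accuracy $\eta=n^{-1/(2\gamma)}/\sqrt d$. The contribution of the fine scales is at most

$$2S(n)+C_\gamma\,\kappa(1/d)\sqrt{d\log(n)/n}+2\kappa(\eta).$$

We have $\kappa(1/d)\le Ad^{-\gamma/2}\kappa(d^{-1/2})$, $\log n\le d^\gamma$ and $\kappa(\eta)\le An^{-1/2}\kappa(d^{-1/2})$. The last two terms are thus at most $C_{A,\gamma}\Theta(n,d)$. Since $S(n)\le8R(n)$, the proof is complete. ∎

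### A.7 Proof of Corollary 1

Taking all pairs $(x_i,x_{n+i})$ equal in Lemma S2 shows that every IPM satisfies

$$R_\rho(n)\ge c\,\kappa_\rho(2\rho)/\sqrt n.\tag{S8}$$

If $\mathbf\Delta$ is bounded by a multiple of $\mathbf W_1$, the conclusion follows from (1) and (S8). The case $\kappa_\rho(2\rho)=0$ is trivial.

Conversely, suppose that $\sup_dR_\rho(n,d)=O(R_\rho(n))$ for every $\rho$. Theorem 3 gives

$$\kappa_\rho(\rho/\sqrt n)=O(R_{2\rho}(n))\quad\text{for every }\rho.\tag{S9}$$

Call $s\in(0,1]$ *admissible* if $\kappa_\rho(r)=O(r^s)$ for every $\rho$. By (S9), every $s\le\min(2a,1)$ is admissible.

If $s\neq1/2$ is admissible, then the functions in $\mathsf F$ are uniformly $s$-Hölder on each compact interval. By (S1) and (S9), $\min(2s,1)$ is then admissible too. Starting from a small irrational $s$, we reach $s=1$ in finitely many steps. Hence $\mathsf F$ is uniformly Lipschitz on each compact interval, and $\mathbf\Delta$ is bounded there by a multiple of $\mathbf W_1$. ∎

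### A.8 Proof of Theorem 4

We use the classical second moment method with a hidden direction, in the spirit of [5]. Let $m=k-1\ge k/2$ and $a=\frac12\sqrt{m/n}$. Fix $|z|\le1$ and $0\le s\le k^{-1/2}$.

Under $Q$, let $j,j'$ be uniform on $\{1,\dots,m\}$ and let $\epsilon,\epsilon'$ be uniform signs, all independent. For $\sigma\in\{\pm1\}^m$, let $Q_\sigma$ have density $1+a\varphi_\sigma$ with respect to $Q$, where $\varphi_\sigma=\epsilon\epsilon'\sigma_j\sigma_{j'}$. Let $\nu$ and $\mu_\sigma$ be the laws, under $Q$ and $Q_\sigma$, of

$$X=\sqrt2\,\big(z,\ s\sqrt m\,(\epsilon e_j+\epsilon'e_{j'})/2\big)\in B_2^d.$$

The projection of $X$ on $(1,\sigma/\sqrt m)/\sqrt2$ is $z+s(\epsilon\sigma_j+\epsilon'\sigma_{j'})/2$. It equals $z$ when $\varphi_\sigma=-1$, and is uniform on $\{z-s,z+s\}$ given $\varphi_\sigma=1$. The latter event has probability $1/2$ under $Q$ and $(1+a)/2$ under $Q_\sigma$. Therefore

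$$\mathbf{M\Delta}(\mu_\sigma,\nu)\ge\frac a2\,\mathbf\Delta\big(\delta_z,\tfrac12\delta_{z-s}+\tfrac12\delta_{z+s}\big).$$

Since $a/2>\frac16\sqrt{k/n}$, we can choose $z$ and $s$ so that the right-hand side is at least $\zeta$.

We have $\int\varphi_\sigma\varphi_{\sigma'}\mathrm dQ=\langle\sigma,\sigma'\rangle^2/m^2$. For independent uniform $\sigma,\sigma'$, it follows that

$$1+\chi^2\big(\mathbb E_\sigma Q_\sigma^{\otimes n}\,\big|\,Q^{\otimes n}\big)=\mathbb E\Big(1+\frac{a^2\langle\sigma,\sigma'\rangle^2}{m^2}\Big)^n\le\mathbb E\exp\Big(\frac{\langle\sigma,\sigma'\rangle^2}{4m}\Big)\le\sqrt2.$$

The last step uses that $\langle\sigma,\sigma'\rangle/\sqrt m$ is 1-sub-Gaussian. The total variation distance is thus at most $\frac12(\sqrt2-1)^{1/2}<1/3$, which proves the testing bound.

Thresholding an estimator at $\zeta/2$ gives a test. Hence, for some $\mu$, the estimator errs by at least $\zeta/2$ with probability at least $1/3$. ∎

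### A.9 Proof of Theorem 5

We may assume $\kappa(1)>0$. The assumptions on $\mathsf G$ give $v(1)\ge1$, so $\Theta(n,\mathsf G)\ge\kappa(1)/\sqrt n$.

**Upper bound.** Fix $2n$ points of $\mathsf X$ and let $J=\lceil\log_2(n)/(2\gamma)\rceil$. For $g\in\mathsf G$, let $g_j\in[-1,1]^{2n}$ approximate $g$ within $2^{-j}$ in a net from (T4), with $g_0=0$. Up to a constant and an error of at most $\kappa(2^{-J})$, the vector $f\circ g$ equals $\sum_{j=1}^J(f\circ g_j-f\circ g_{j-1})$.

For a fixed pair $(g_j,g_{j-1})$, let $Y=\{f\circ g_j-f\circ g_{j-1}:f\in\mathsf F\}$. Then $\mathbb EZ(Y)\le2S(n)$, and the entries of $Y$ are bounded by $\kappa(3\cdot2^{-j})\le C\kappa(c2^{-j})$. Applying (S6) and (T4) at each level gives

$$S(n,\mathsf G)\le2J\,S(n)+CJ\log(2^Jn)\,\Theta(n,\mathsf G)+\kappa(2^{-J}).$$

The last term is $O(n^{-1/2})$, and Lemma S2 concludes.

**Lower bound.** The surjective slice gives $S(n,\mathsf G)\ge S(n)$. Now fix $r\le1$ and let $\ell=\min(v(r),n)$. The case $\ell=1$ follows from (S8), so assume $\ell\ge2$.

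Restrict $\mathsf G$ to $\ell$ shattered points with levels $t=(t_i)$. The support function of the convex hull of the $2^\ell$ shattering vectors dominates that of $t+[-r,r]^\ell$. The restricted class therefore contains this cube. By symmetry and convexity, it also contains $[-r,r]^\ell$.

By translation invariance, there are $u\in[0,r]$ and $f\in\mathsf F$ with $|f(u)-f(0)|\ge\kappa(r)/2$. Form $m=\lfloor\ell/2\rfloor$ disjoint pairs of shattered points. Split $\{1,\dots,n\}$ into groups $G_1,\dots,G_m$ of size at least $\lfloor n/m\rfloor$, and let $(x_i,x_{n+i})$ be the $j$-th pair for $i\in G_j$.

A slice can take the values $(u,0)$ or $(0,u)$ on each pair, with a separate choice for each pair. By Khintchine's inequality,

$$S(n,\mathsf G)\ge\frac{\kappa(r)}{4n}\sum_{j=1}^m\mathbb E\Big|\sum_{i\in G_j}\sigma_i\Big|\ge c\,\kappa(r)\sqrt{\ell/n}.$$

Lemma S2 concludes. ∎

## B Postponed proofs for Section 4

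In this section, upper bounds use the general theorems with $\rho=1$, and lower bounds use them with $\rho=1/2$. The estimate of $\omega$ for $\mathbf W_p$ follows from Lemma S1(3) and from moving mass $h/2$ between two equally weighted points at distance $r$.

### B.1 Proof of Corollary 2

Let $\rho\in\{1/2,1\}$ and $r\le\rho$.

For the Cramér distance, $\kappa_\rho(r)=r^{1/q}$ and $\kappa^{(2)}_\rho(r)=(2r)^{1/q}/2$. The empirical distribution function satisfies $\mathbb E|F_n(t)-F(t)|^q\le C_qn^{-q/2}$. Integrating in $t$ and using (S8) gives $R_\rho(n)\asymp n^{-1/2}$.

For the MMD, direct computation gives

$$\kappa_\rho(r)^2=2(1-e^{-r}),\qquad\kappa_\rho^{(2)}(r)^2=\tfrac12(1-e^{-r})(3-e^{-r}).$$

Both are of order $r$. The variance bound for a mean in a Hilbert space, together with (S8), gives $R_\rho(n)\asymp n^{-1/2}$.

For the Hölder IPM, $\kappa_\rho(r)=r^s$, and (S1) gives $R_\rho(n)=O(n^{-s})$. On $2n$ points at mutual distance at least $\rho/n$, any assignment of values $\pm\frac12(\rho/n)^s$ extends to a function with Hölder constant at most 1. Lemma S2 then gives $R_\rho(n)\ge cn^{-s}$.

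The table follows from Theorem 3 with $\gamma=1/q$, $1/2$ and $s$, respectively. The last assertion follows from Theorem 4 and the bound $2R$ on the two-sample error. ∎

### B.2 Proof of Corollary 3

Let $K_x$ be the density of $\mathcal N(x,\tau^2)$, and write $K_\alpha=\int K_x\,\mathrm d\alpha(x)$. Suppose that the support of $\alpha$ has diameter at most $r$, and that $\beta=(1+u)\alpha$ is a probability measure. Then $K_\beta-K_\alpha=\int u(x)(K_x-K_\alpha)\,\mathrm d\alpha(x)$. The Cauchy–Schwarz inequality and the convexity of $\chi^2$ give

$$\chi^2(K_\beta|K_\alpha)\le\chi^2(\beta|\alpha)\int\chi^2(K_x|K_\alpha)\,\mathrm d\alpha(x)\le\chi^2(\beta|\alpha)\,(e^{r^2/\tau^2}-1).$$

Also, $\chi^2(K_\beta|K_\alpha)\le\chi^2(\beta|\alpha)$ by data processing. Applying these bounds to each mixture component yields $\omega_\rho(r,h)\le Ch\min(1,r/\tau)$.

For $r\le2\rho$, we have $\kappa_\rho(r)^2=2(1-e^{-r^2/(8\tau^2)})$, so Lemma S1(3) gives a matching lower bound for $h\le1$. Since $\tau^{-2}\le n$, we conclude that

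$$\Omega_\rho(n,d)\asymp\sqrt{\min(d,\tau^{-2})/n}\qquad\text{for }\rho\in\{1/2,1\}.$$

Finally, for $\alpha\in\mathcal P([-1,1])$,

$$\mathbb E\,\chi^2(K_{\hat\alpha_n}|K_\alpha)\le\frac1n\int\frac{\int K_x(y)^2\,\mathrm d\alpha(x)}{K_\alpha(y)}\,\mathrm dy\le\frac1n\int\sup_{|x|\le1}K_x(y)\,\mathrm dy\le\frac C{n\tau}.$$

Thus $R_1(n)\le C\,\Omega_1(n,d)$ when $d\ge1/\tau$. Theorem 2 with $\eta=1/n$ completes the proof. ∎
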